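\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand\AC{\mathrm{AC}^0}
\newcommand\TC{\mathrm{TC}^0}
\newcommand\NC{\mathrm{NC}}
\newcommand\VC{$p$-\textsc{vertex-cover}}
\newcommand\MA{$p$-\textsc{matching}}
\newcommand\eps{\varepsilon}
\newcommand\est[1]{\langle #1\rangle}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator\score{score}
\DeclareMathOperator\addr{addr}

\title{Computing Vertex Cover Kernels with Almost Linearly Many Vertices
in Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bannach and Tantau described a trade-off between the size of a vertex cover
kernel and the circuits that compute it: exponential size in $\AC$, quadratic
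size in $\TC$, and linearly many vertices in randomized $\NC$. They asked
whether $\AC$ can achieve any polynomial size. We show that, for every fixed
$\eps>0$, deterministic uniform $\AC$-circuits compute a kernel with
$O(k^{1+\eps})$ vertices and $O(k^2)$ edges, both for vertex cover and for
matching. We also prove, without any complexity assumption, that
$\AC$-kernels for either problem need $k^2/\log^{O(1)}k$ edges in the worst
case. Our edge bound is therefore optimal for $\AC$ up to a polylogarithmic
factor, and the exponent of our vertex bound is optimal up to~$\eps$. The
same method gives $\AC$-kernels with $O(|S|^{2+\eps})$ vertices for tree
width, path width, and tree depth, parameterized by the size of a given
vertex cover~$S$.
\end{abstract}

\section{Introduction}

A kernelization replaces an instance of a parameterized problem by an
equivalent instance whose size depends only on the parameter. Since the
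kernel is then handed to an expensive exact algorithm, we want it to be
small. On a parallel machine we also want to obtain it in few steps, and the
two goals appear to conflict. For the vertex cover problem, the rule that
removes vertices of high degree is easy to parallelize but leaves about $k^2$
vertices. The classical rules that leave $O(k)$ vertices are built on maximum
matchings, which $\AC$-circuits cannot compute.

Bannach and Tantau~\cite{BT} studied this conflict systematically. In their
trade-off for vertex cover, $\AC$-circuits reach $2^{\sqrt[\delta]{k}}$
vertices for any fixed~$\delta$, $\TC$-circuits reach $k^2+2k$, and
randomized $\NC$-circuits reach~$2k$. They found similar trade-offs for four
other problems and asked whether any of the five has a polynomial kernel in
$\AC$. We show that all five do. In each case our kernel even has
polynomially fewer vertices than their $\TC$-kernel.

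\subparagraph*{Our Contributions.}
Our main result is Theorem~\ref{thm:main}. For every fixed $\eps\in(0,1]$,
uniform $\AC$-circuits of depth $O(1/\eps^2)$ compute kernels for \VC{} and
\MA{} with $O(k^{1+\eps})$ vertices and at most $24k^2$ edges. Unless the
circuit solves the instance outright, it leaves $k$ unchanged and outputs a
subgraph of the input, padded with isolated vertices.

Approximate counting alone turns out to give a quadratic kernel. The
difficulty lies in going below that, and for this we develop a constant-depth
substitute for crown reductions (Theorem~\ref{thm:crown}). Given a bipartite
graph with shores $A$ and~$B$, it keeps $O(|A|^{1+\eps})$ vertices of $B$ and
preserves \emph{exactly} which subsets of $A$ can be matched. The same tool
yields kernels with $O(|S|^{2+\eps})$ vertices for tree width, path width,
and tree depth when a vertex cover $S$ is part of the input
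(Theorem~\ref{thm:width}).

As for lower bounds, every $\AC$-kernelization for \VC{} or \MA{} must
produce $k^2/\log^{O(1)}k$ edges on some inputs (Theorem~\ref{thm:lower}).
This holds unconditionally, also for non-uniform and randomized circuits, and
the output need not be a subgraph of the input. Table~\ref{table} compares
the bounds.

\begin{table}[ht]
\caption{Kernel sizes in constant depth. The constants $\eps>0$ and
$\delta\ge1$ are arbitrary, $S$ is a given vertex cover, and $\tilde\Omega$
hides a polylogarithmic factor that depends on the circuit family.}
\label{table}
\begin{center}
\begin{tabular}{llcccc}
\toprule
& & \multicolumn{2}{c}{Bounds in~\cite{BT}}
  & \multicolumn{2}{c}{This paper, $\AC$}\\
Problem & Measure & $\AC$ & $\TC$ & upper & lower\\
\midrule
\VC & vertices & $2^{\sqrt[\delta]{k}}$ & $k^2+2k$
    & $O(k^{1+\eps})$ & $\tilde\Omega(k)$\\
\MA & vertices & $2^{\sqrt[\delta]{k}}$ & $6k^2$
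    & $O(k^{1+\eps})$ & $\tilde\Omega(k)$\\
both of the above & edges & & & $24k^2$ & $\tilde\Omega(k^2)$\\
tree width, path width, tree depth & vertices & $2^{\sqrt[\delta]{|S|}}$
    & $O(|S|^3)$ & $O(|S|^{2+\eps})$ & \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subparagraph*{Related Work.}
The quadratic vertex cover kernel goes back to Buss~\cite{BG}, and Elberfeld
et al.~\cite{EST} placed it in $\TC$. Kernels with linearly many vertices
come from linear programming~\cite{CKJ} or from crowns~\cite{CFJ}. Chatterjee
et al.~\cite{CGGRT} recently proved that bipartite matching is in $\NC$, which
derandomizes the $2k$-vertex kernel of~\cite{BT}. That kernel has fewer
vertices than ours, but it is computed in polylogarithmic depth. We know of
no earlier polynomial vertex cover kernel in $\AC$, and of none with
$O(k^{2-\eps})$ vertices in $\TC$.

Vertex reductions have also been studied in other models. Assadi et
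al.~\cite{AJJST} use few streaming passes to find a small vertex set that
\emph{approximately} preserves the matching number. Sheng and Xiao~\cite{SX}
use hashing to obtain randomized polynomial-time kernels for $d$-hitting set
with a near-linear number of elements.

Dell and van Melkebeek~\cite{DvM} exclude vertex cover kernels with
$O(k^{2-\eps})$ edges unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and a
recent preprint weakens the hypothesis to $\mathrm{NP}\neq\mathrm{coNP}$ for
deterministic kernels~\cite{NPcoNP}. These bounds are conditional and do not
concern matching. Unconditional bounds on compressing parity by
$\AC$-circuits are due to Dubrov and Ishai~\cite{DI} and to Chattopadhyay and
Santhanam~\cite{CS}. We credit further ingredients where we use them.

\subparagraph*{Organization of This Paper.}
Section~\ref{sec:terms} fixes the model and recalls approximate counting.
Section~\ref{sec:crown} develops the main tool, which we apply to vertex cover
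and matching in Section~\ref{sec:vc} and to the structural parameterizations
in Section~\ref{sec:width}. The lower bound follows in
Section~\ref{sec:lower}.

\section{Constant-Depth Circuits and Kernelization}\label{sec:terms}

Graphs are simple, have vertex set $\{1,\dots,n\}$, and are encoded by
adjacency matrices. We write $\tau(G)$ for the minimum size of a vertex cover
and $\nu(G)$ for the maximum size of a matching, so $\nu\le\tau\le2\nu$. On
input $(G,k)$, the problem \VC{} asks whether $\tau(G)\le k$, and \MA{} asks
whether $\nu(G)\ge k$. The parameter is $k$, and we assume $1\le k\le n$ since
the other cases are trivial. A \emph{kernelization} maps each instance to an
equivalent instance of the same problem whose size is bounded by a computable
function of the parameter. Circuits fill unused output positions with blanks.

An $\AC$-family consists of polynomial-size, constant-depth circuits of
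unbounded fan-in over \textsc{and}, \textsc{or}, and \textsc{not}. In all our
upper bounds, the families are deterministic and \textsc{dlogtime}-uniform.
Such families have the power of first-order logic with arithmetic, and of
constant-time CRCW PRAMs with polynomially many processors~\cite{Imm}. In
particular, they can be composed, can do arithmetic on $O(\log n)$-bit
numbers, and can test polynomially many candidates in parallel and return the
first that passes. The constants in our kernel sizes may depend on~$\eps$,
while those in our depth bounds do not.

\subparagraph*{Counting Approximately.}
Although $\AC$-circuits cannot count, they can compute approximate prefix
sums. The following result is stated for constant-time PRAMs in its sources.

\begin{fact}[{Goldberg and Zwick~\cite{GZ}; see
\cite[Proposition~2.6]{KSS}}]\label{fact:gz}
Given integers $a_1,\dots,a_m\in\{0,\dots,m-1\}$, one can compute in $\AC$
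integers $0=b_0,b_1,\dots,b_m$ with $b_i-b_{i-1}\ge a_i$ and
$b_i\le2(a_1+\dots+a_i)$ for all $i\ge1$.
\end{fact}

After padding with zeros, the fact applies to any polynomially bounded
nonnegative integers. We use it through three operations. In the last two,
$(a_i)$ is the characteristic vector of a set~$Z$, so that the $b_i$ with
$i\in Z$ are distinct and positive.
\begin{description}
\item[Estimating.] For a sum $s=a_1+\dots+a_m$, such as the size of a set, we
obtain an integer $\est s=b_m$ with $s\le\est s\le2s$. We use nothing about
$\est s$ except these inequalities.
\item[Selecting.] Given $t$, we obtain a subset of $Z$ whose size lies between
$\min(|Z|,t)$ and $2t$, namely $\{i\in Z\mid b_i\le2t\}$.
\item[Renaming.] The map $i\mapsto b_i$ sends $Z$ injectively into
$\{1,\dots,b_m\}$. A graph on $Z$ can thus be written as an adjacency matrix
with at most $2|Z|$ rows, at the price of adding isolated vertices.
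\end{description}

\section{A Parallel Substitute for Crown Reductions}\label{sec:crown}

Consider a bipartite graph with shores $A$ and $B$. We say that $Y\subseteq A$
can be \emph{matched into} $B'\subseteq B$ if its vertices have pairwise
distinct neighbors in~$B'$. We call $B'$ \emph{representative} if every subset
of $A$ that can be matched into $B$ can also be matched into~$B'$. The
vertices of $B$ covered by a maximum matching form a representative set, a
fact that Bodlaender et al.~\cite{BJK} use for kernelization. If we accept a
slightly larger set, no matching has to be computed.

\begin{theorem}\label{thm:crown}
For every $\eps\in(0,1]$, a uniform family of $\AC$-circuits of depth
$O(1/\eps^2)$ maps each bipartite graph with shores $A$ and $B$ to a
representative set of size $O(|A|^{1+\eps})$.
\end{theorem}

We collect the set in rounds. In one round, each vertex of $A$ spreads about
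one unit of weight evenly over its remaining neighbors, and we sample these
neighbors in proportion to their load. Loads of this kind are familiar from
proportional allocation~\cite{AZM}, and we derandomize the sampling by
pairwise independence in the manner of Luby~\cite{Luby}. The outcome is a
dichotomy: a vertex of $A$ either loses almost all of its remaining neighbors
to the sample, or it belongs to a set that expands into the sample.

\begin{lemma}\label{lem:round}
Fix an integer $c\ge1$. Given a bipartite graph with shores $A\neq\emptyset$
and $U$, and an $O(\log n)$-bit integer $D\ge2$ with $D^c>|A|$, one can compute
in $\AC$ a set $R\subseteq U$ with $|R|\le1536\,cD^3|A|$ and the following
property. Call $x\in A$ \emph{slow} if $|N(x)\setminus R|>|N(x)|/D$. Then every
set $Z$ of slow vertices satisfies
\[ |N(Z)\cap R|\ge D^2|Z|. \]
The depth of the circuits does not depend on $c$.
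\end{lemma}

\begin{proof}
We describe a test that certifies the claims for a given set $R$. We then
exhibit polynomially many candidates, at least one of which passes. Isolated
vertices of $A$ are never slow, so below $x$ ranges over the vertices of $A$
with $d(x):=|N(x)|\ge1$.

\emph{Weights.} Let $P$ be the least prime greater than $n$, so $P\le2n$, and
put $K=32D^3$ and $M=6Pn$. The circuit computes weights and loads
\[
 w(x)=\Bigl\lceil\frac{2P}{\est{d(x)}}\Bigr\rceil,\qquad
 \ell(u)=\Bigl\langle\sum_{x\in N(u)}w(x)\Bigr\rangle\quad\text{for }u\in U.
\]
We have $P\le w(x)d(x)\le3P$ and hence $\sum_u\ell(u)\le6P|A|\le M$. For
$R\subseteq U$ define
\[
 \score_R(x)=\sum_{u\in N(x)\cap R}\frac{w(x)}{\ell(u)},\qquad
 s_R(x)=\sum_{u\in N(x)\cap R}\Bigl\lfloor\frac{Mw(x)}{\ell(u)}\Bigr\rfloor.
\]
Every rounded number is at least $1$, so
$\frac M2\score_R(x)\le s_R(x)\le M\score_R(x)$. Each $u$ contributes at most
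$1$ to all scores together. Every set $Z$ therefore satisfies
\begin{equation}\label{eq:score}
 |N(Z)\cap R|\ge\sum_{x\in Z}\score_R(x).
\end{equation}

\emph{The test.} A set $R$ passes if $\est{|R|}\le24cK\est{|A|}$ and every $x$
satisfies at least one of
\[
 \text{(a)}\quad 2D\,\est{|N(x)\setminus R|}\le\est{d(x)},\qquad\qquad
 \text{(b)}\quad \est{s_R(x)}\ge2MD^2.
\]
A passing set has size at most $48cK|A|=1536\,cD^3|A|$. Condition~(a) implies
$|N(x)\setminus R|\le d(x)/D$. Thus every slow vertex satisfies~(b), which
implies $\score_R(x)\ge D^2$. By~\eqref{eq:score}, a passing set has all the
claimed properties.

\emph{The candidates.} For a seed $\sigma=(\alpha,\beta)\in\{0,\dots,P-1\}^2$
let
\[ R_\sigma=\{u\in U\mid(\alpha u+\beta)\bmod P<K\ell(u)\}. \]
The candidates are the $P^{2c}$ sets $R=R_{\sigma_1}\cup\dots\cup R_{\sigma_c}$.
We show that $R$ passes with positive probability when the $c$ seeds are
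independent and uniform.

For a uniform seed, the events $u\in R_\sigma$ are pairwise independent and
have probability $\min(1,K\ell(u)/P)$. Hence $\E|R|\le6cK|A|$. By Markov's
inequality, with probability at least $1/2$ we have $|R|\le12cK|A|$, and then
the size condition of the test holds.

Call $u$ \emph{light} if $K\ell(u)<P$. All other vertices of $U$ lie in every
candidate. So if $x$ has at most $d(x)/(4D)$ light neighbors, it always
satisfies~(a). Otherwise, each light neighbor contributes $Kw(x)/P$ to
$\mu:=\E[\score_{R_\sigma}(x)]$, and thus
\[ \mu>\frac{d(x)}{4D}\cdot\frac{Kw(x)}{P}\ge\frac K{4D}=8D^2. \]
The score is a sum of pairwise independent variables with values in $[0,1]$,
so its variance is at most~$\mu$. Chebyshev's inequality gives
\[ \Pr[\score_{R_\sigma}(x)<4D^2]\le\frac4\mu<\frac1{2D^2}. \]
If one of the $c$ seeds gives a score of at least $4D^2$, then
$s_R(x)\ge2MD^2$ and (b) holds. Hence $x$ violates~(b) with probability at
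most $(2D^2)^{-c}<1/(2|A|)$. By the union bound, $R$ fails the test with
probability less than~$1$.

The circuit tests all candidates in parallel and outputs the first that
passes. The constant $c$ affects the number of candidates but not the depth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crown}]
If $A$ is empty, we output the empty set. Otherwise let $a=\est{|A|}$. Each
$x\in A$ selects between $\min(|N(x)|,a)$ and $2a$ of its edges, and all other
edges are deleted. A set that could be matched before can still be matched:
the vertices that kept all their edges keep their partners, and the others
have at least $|A|$ neighbors left and can be matched greedily. It therefore
suffices to find a representative set in the new graph.

Let $c=\lceil3/\eps\rceil$, and let $D$ be the least integer with $D\ge c$ and
$D^c>2a$. Put $U_0=B$. In round $t=1,\dots,c^2$, the circuit applies
Lemma~\ref{lem:round} to the graph between $A$ and $U_{t-1}$, obtains $R_t$, and
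puts $U_t=U_{t-1}\setminus R_t$. It outputs the disjoint union
$B'=R_1\cup\dots\cup R_{c^2}$. The depth is $O(c^2)$, and since
$D=O(|A|^{1/c})$ we have $|B'|\le1536\,c^3D^3|A|=O(|A|^{1+\eps})$.

Subsets of matchable sets are matchable. By Hall's theorem, it is thus enough
to prove
\begin{equation}\label{eq:hall}
 |N(Y)\cap B'|\ge|Y|
\end{equation}
for every $Y$ that can be matched into $B$. Fix such a set and such a matching.
Let $Y_t$ consist of the vertices of $Y$ whose partner lies in $U_t$, so that
$Y=Y_0\supseteq Y_1\supseteq\cdots$. Let $Z_t$ consist of the vertices of
$Y_{t-1}$ that are slow in round~$t$.

Suppose first that $D^2|Z_t|\ge|Y_{t-1}|$ in some round $t$. By the lemma, $R_t$
then contains at least $|Y_{t-1}|$ neighbors of $Y$. The earlier sets
$R_1,\dots,R_{t-1}$ contain the partners of the other $|Y|-|Y_{t-1}|$ vertices,
and \eqref{eq:hall} follows.

Now suppose that $D^2|Z_t|<|Y_{t-1}|$ in every round, and let $0\le t\le c^2-c$.
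A vertex $y\in Y_{t+c}$ has at most $2a<D^c$ neighbors in $U_t$. It has at least
one in $U_{t+c}$, namely its partner. Its degree therefore cannot have dropped
by a factor of at least $D$ in each of the rounds $t+1,\dots,t+c$, so $y$ lies
in one of $Z_{t+1},\dots,Z_{t+c}$. Consequently,
\[ |Y_{t+c}|\le\frac{c\,|Y_t|}{D^2}\le\frac{|Y_t|}D. \]
Applying this $c$ times gives $|Y_{c^2}|\le|A|/D^c<1$. All partners thus lie in
$B'$, and \eqref{eq:hall} holds again.
\end{proof}

\section{Constant-Depth Kernels for Vertex Cover and Matching}\label{sec:vc}

The kernelization has three stages. We reduce the number of edges, compute an
approximate vertex cover, and apply Theorem~\ref{thm:crown} to the vertices
outside this cover. Whenever we learn that $\tau(G)>2k$, we also know that
$\nu(G)>k$, and both problems are decided.

The first stage is a form of Buss's rule~\cite{BG}. We cannot subtract the
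number of high-degree vertices from~$k$, because that would require exact
counting. We therefore keep these vertices together with some of their edges.

\begin{lemma}\label{lem:buss}
Given $(G,k)$, one can in $\AC$ either correctly report $\tau(G)>2k$ or compute
a subgraph $G_1$ with at most $24k^2$ edges such that
\[ \tau(G_1)\le k\iff\tau(G)\le k\qquad\text{and}\qquad
   \nu(G_1)\ge k\iff\nu(G)\ge k. \]
\end{lemma}

\begin{proof}
Let $H=\{v\mid\est{|N(v)|}>4k\}$. Vertices in $H$ have degree at least $2k+1$,
and all others have degree at most $4k$. Each vertex of $H$ selects between
$2k+1$ and $4k+2$ of its edges. The graph $G_1$ consists of the selected edges
and the edges of $G-H$.

Let $C$ be a vertex cover of $G_1$ with $|C|\le2k$. It contains $H$ and hence
covers $G$, which proves the first equivalence. If such a $C$ exists, then
$G_1$ has at most $|H|(4k+2)+|C\setminus H|\cdot4k\le12k^2$ edges. So if
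$\est{|E(G_1)|}>24k^2$, the circuit may report $\tau(G)>2k$. Otherwise it
outputs $G_1$.

For the second equivalence, take a size-$k$ matching of $G$ with as many edges
in $G_1$ as possible. A matching edge outside $G_1$ would have an endpoint
$h\in H$. The other matching edges cover only $2k-2$ vertices, so we could
replace it by an edge selected by $h$, a contradiction.
\end{proof}

The second stage is the peeling process of Parnas and Ron~\cite{PR}, with
steps so large that a constant number of them suffices.

\begin{lemma}\label{lem:peel}
Fix an integer $c\ge1$. Given a graph $G$ and an $O(\log n)$-bit integer $D$
such that all degrees are below $D^c$, one can compute a vertex cover of size
at most $4cD\,\tau(G)$ by $\AC$-circuits of depth $O(c)$.
\end{lemma}

\begin{proof}
In round $j=1,\dots,c$, move all vertices whose estimated current degree is at
least $D^{c-j}$ from the graph into the cover. After round $j$ all degrees are
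below $D^{c-j}$, so no edge survives round $c$. At the start of round $j$ there
are at most $\tau(G)D^{c-j+1}$ edges. Every vertex removed in this round has
degree at least $D^{c-j}/2$, so at most $4D\,\tau(G)$ vertices are removed.
\end{proof}

The third stage rests on the standard exchange argument behind crown
reductions.

\begin{lemma}\label{lem:exchange}
Let $X$ be a vertex cover of $G=(V,E)$ and let $B=V\setminus X$. If $B'$ is
representative in the bipartite graph of the edges between $X$ and $B$, then
$G'=G[X\cup B']$ satisfies $\nu(G')=\nu(G)$ and $\tau(G')=\tau(G)$.
\end{lemma}

\begin{proof}
Neither number is larger in $G'$ than in $G$. Given a matching of $G$, keep its
edges inside $X$, and match into $B'$ those vertices of $X$ that were matched
into $B$. This shows $\nu(G')\ge\nu(G)$.

Let $C$ be a vertex cover of $G'$ and let $Y=X\setminus C$. By K\H{o}nig's
theorem, the edges of $G$ between $Y$ and $B$ have a vertex cover $Q$ and
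contain a matching of size $|Q|$. Since $B'$ is representative, there is also a
matching of size $|Q|$ between $Y$ and $B'$. The set $C$ covers this matching
and avoids $Y$, so $|C\cap B'|\ge|Q|$. Hence $(C\cap X)\cup Q$ is a vertex cover
of $G$ of size at most $|C|$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, both \VC{} and \MA{} have kernels with
$O(k^{1+\eps})$ vertices and at most $24k^2$ edges that are computed by
\textsc{dlogtime}-uniform $\AC$-circuits of depth $O(1/\eps^2)$.
\end{theorem}

\begin{proof}
The circuit applies Lemma~\ref{lem:buss}. If this reports $\tau(G)>2k$, it
outputs a trivial instance with the correct answer. Otherwise it has obtained
$G_1$.

Let $c=\lceil6/\eps\rceil$ and let $D$ be the least positive integer with
$D^c>24k^2$, so that $D=O(k^{\eps/3})$. Lemma~\ref{lem:peel} yields a vertex
cover $X$ of $G_1$. If $\est{|X|}>16cDk$, then $|X|>8cDk$ and thus
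$\tau(G)\ge\tau(G_1)>2k$, and the circuit again outputs a trivial instance.

In the remaining case $|X|=O(k^{1+\eps/3})$. We apply Theorem~\ref{thm:crown}
with $\eps/3$ to the edges of $G_1$ that leave $X$. The resulting set $B'$
satisfies
\[ |X\cup B'|=O\bigl(k^{(1+\eps/3)^2}\bigr)=O(k^{1+\eps}). \]
The circuit renames these vertices and outputs $(G_1[X\cup B'],k)$. By Lemmas
\ref{lem:buss} and~\ref{lem:exchange}, this instance has at most $24k^2$ edges
and is equivalent to $(G,k)$ for both problems.
\end{proof}

\section{Constant-Depth Kernels for Structural Parameterizations}
\label{sec:width}

The input is now a triple $(G,k,S)$ in which $S$ is a vertex cover of $G$. The
parameter is $|S|$, and we ask whether the tree width, the path width, or the
tree depth of $G$ is at most $k$. Tree width and path width are defined as
usual by tree and path decompositions. The tree depth is the least height,
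counted in vertices, of a rooted forest on $V(G)$ in which the endpoints of
each edge of $G$ lie on a common root-to-leaf path. We use two standard facts:
none of the three measures increases when we pass to a minor, and every clique
is contained in a bag of any decomposition.

The auxiliary graph below follows Jansen's polynomial-time kernel with
$O(|S|^2)$ vertices for tree width~\cite{Jansen}. In $\AC$, tree width raises an
additional difficulty. Deleting a vertex whose neighborhood is a clique is safe
when its degree is at most $k$, but we cannot test this condition. We instead
identify, without counting, a few neighborhoods among which all the dangerous
ones must occur.

\begin{theorem}\label{thm:width}
For every $\eps\in(0,1]$, the tree width, path width, and tree depth problems
with a given vertex cover $S$ have kernels with $O(|S|^{2+\eps})$ vertices that
are computed by \textsc{dlogtime}-uniform $\AC$-circuits.
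\end{theorem}

\begin{proof}
The circuit can check that $S$ is a vertex cover, and the case $S=\emptyset$ is
trivial. We discard isolated vertices outside $S$. All three measures are at
most $|S|+1$, so we may cap $k$ at $\est{|S|}+1$. It now suffices to compute a
set $W\supseteq S$ of size $O(|S|^{2+\eps})$ such that $G[W]$ and $G$ agree in
all three measures, and then to rename its vertices.

\emph{The construction.} Let $B=V(G)\setminus S$. A \emph{pair} is a subset of
$S$ with one or two elements. Let $A$ contain two copies of each pair $p$, and
join both copies to every $v\in B$ with $p\subseteq N(v)$. Here and below, $N$
refers to $G$. Theorem~\ref{thm:crown}, applied with $\eps/2$ to this auxiliary
graph, gives a representative set $B'$ of size $O(|S|^{2+\eps})$.

Let $Z=B\setminus B'$ and $\mathcal F=\{N(v)\mid v\in Z\}$. Let $H$ be the graph
on $S$ in which two vertices are adjacent if some member of $\mathcal F$
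contains both. Call $Q\in\mathcal F$ \emph{exposed} if for every
$Q'\in\mathcal F$ with $Q'\not\subseteq Q$ there is a \emph{witness}
$q\in Q\setminus Q'$ such that
\[ N_H(q)\cap N_H(q')\subseteq Q\quad\text{for all }q'\in Q'\setminus Q. \]
This is a first-order condition. The set $W$ consists of $S$, of $B'$, and, for
each exposed $Q$, of the first $v\in Z$ with $N(v)=Q$.

\emph{The size of $W$.} We claim that at most $|S|^2$ sets are exposed, and we
may assume that at least two are. By definition, no exposed set is properly
contained in a member of $\mathcal F$. For an exposed set $Q$, choose an exposed
set $Q'\neq Q$ that maximizes $|Q\cap Q'|$. The two sets have witnesses
$q\in Q\setminus Q'$ and $q'\in Q'\setminus Q$ against each other. Since both
sets are cliques of $H$, we get $N_H(q)\cap N_H(q')=Q\cap Q'$. By the choice of
$Q'$, the only exposed set that contains this intersection and $q$ is $Q$
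itself. Thus $(q,q')$ determines $Q$, which proves the claim.

\emph{A minor of $G[W]$.} Since $B'$ is representative, the auxiliary graph has
a maximum matching that avoids $Z$. Let $J\supseteq Z$ be the set of vertices of
$B$ that are reachable from $Z$ by alternating paths. There is no augmenting
path, so every element of $A$ adjacent to $J$ is matched to a vertex of
$J\cap B'$. Call a pair \emph{used} if it is contained in $N(v)$ for some
$v\in J$. Each used pair then owns two vertices of $J\cap B'$ that are adjacent
to all its elements, and no vertex is owned by two pairs.

We obtain $G^+$ from $G-J$ by turning every used two-element pair into an edge
and by adding, for every used pair $p$, a vertex $z_p$ with neighborhood $p$.
This graph is a minor of $G[W]$: one vertex owned by $p$ is contracted to
create the edge, and the other serves as $z_p$. Note that $H$ is a subgraph of
$G^+$, and that $N(v)$ is a nonempty clique of $G^+$ for every $v\in J$. For each
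measure, let $t$ be its value on $G[W]$. Its value on $G^+$ is at most $t$, and
it remains to show the same for $G$.

\emph{Path width.} Take a path decomposition of $G^+$ of width at most $t$, and
let $v\in J$. Let $p$ consist of a vertex of $N(v)$ that enters the bags last
and a vertex of $N(v)$ that leaves them first. Every bag that contains $p$
contains $N(v)$, and some bag contains the clique $p\cup\{z_p\}$. Once all the
vertices $z_p$ have been deleted, this bag has at most $t$ elements. Directly
after it we insert a copy to which $v$ is added. Doing so for all $v\in J$ gives
a path decomposition of $G$ of width at most $t$.

\emph{Tree depth.} Take a forest of height at most $t$ for $G^+$, and let
$v\in J$. The clique $N(v)$ lies on one root-to-leaf path; let $u$ be its deepest
vertex. The vertices $u$ and $z_{\{u\}}$ also share a root-to-leaf path. Delete
all the vertices $z_p$ while keeping the ancestor relation among the others.
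Now $u$ has depth at most $t-1$, and we attach $v$ as a child of $u$. Doing so
for all $v\in J$ gives a forest of height at most $t$ for $G$.

\emph{Tree width.} It suffices to show $|N(v)|\le t$ for all $v\in J$. We can then
take a tree decomposition of $G^+$, attach each $N(v)\cup\{v\}$ to a bag that
contains $N(v)$, and delete the vertices $z_p$.

Suppose that $Q=N(v)$ has more than $t$ elements. As a clique of $G^+$, it has
exactly $t+1$. We claim that $W\setminus S$ contains a vertex $v'$ with
$N(v')=Q$. If $v\in B'$, we take $v'=v$. If $v\in Z$, we show that $Q$ is exposed.
Let $Q'\in\mathcal F$ with $Q'\not\subseteq Q$. The nonempty clique
$Q'\setminus Q$ lies in a single component $C$ of $H-Q$. Since $H$ has no
$K_{t+2}$ minor, some $q\in Q$ has no $H$-neighbor in $C$. Then $q\notin Q'$, and
all common $H$-neighbors of $q$ and a vertex of $C$ lie in $Q$. So $q$ is a
witness, and the claim follows.

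Every two-element subset of $Q$ owns a vertex other than $v'$. Contracting these
vertices turns $Q\cup\{v'\}$ into a $K_{t+2}$ minor of $G[W]$, which is
impossible in a graph of tree width $t$.
\end{proof}

\section{Kernel Sizes That Cannot Be Achieved in \boldmath$\AC$}
\label{sec:lower}

We now show that the edge bound of Theorem~\ref{thm:main} is almost optimal.
The hard instances encode Andreev's function~\cite{Andreev}, which looks up one
bit of a table at an address given by parities. An $\AC$-circuit cannot learn
the address, so its output has to be sensitive to the whole table. A graph with
$O(k)$ vertices has room for a table of almost $k^2$ bits.

Let $m=2^b$. The table $x$ has one bit $x_z$ for each $z\in\{0,1\}^{2b}$. The
string $y$ consists of $2b$ blocks of $s$ bits, and $\addr(y)\in\{0,1\}^{2b}$
lists the parities of the blocks. Our encoding adapts the classical reduction
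from reachability to matching~\cite{CSV}.

\begin{lemma}\label{lem:graph}
Let $L>bs$ be even and let $K\ge mL+1$. There are bipartite graphs $G_{x,y}$ on
$2K$ vertices such that $G_{x,y}$ has a perfect matching if, and only if,
$x_{\addr(y)}=1$. Each entry of the adjacency matrix is a constant, a variable
of $(x,y)$, or a negated variable.
\end{lemma}

\begin{proof}
The graph has two halves, one for the first $b$ blocks of $y$ and one for the
last $b$ blocks. Each half has $L$ layers, and each layer is a copy of
$\{0,1\}^b$. Enumerate the $bs$ bits that belong to a half. If the $t$th bit lies
in the $i$th block of the half and has value $\beta$, we join each $u$ in layer
$t$ to $u\oplus\beta e_i$ in layer $t+1$, where $e_i$ is the $i$th unit vector.
For $bs<t<L$, we join each $u$ in layer $t$ to $u$ in layer $t+1$. We also attach
a new vertex to the zero vector of the first layer.

A half now consists of $m$ disjoint paths. One has $L+1$ vertices and ends at
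the vector of the half's block parities, and the others have $L$ vertices. We
join $u$ in the last layer of the first half to $u'$ in the last layer of the
second half if $x_{(u,u')}=1$. Finally, we add $K-mL-1$ disjoint edges on new
vertices. The graph is bipartite: color the layers alternately, starting with
opposite colors in the two halves.

Only the last vertex of a path can have edges outside the path. A perfect
matching must therefore use every second edge of each path, beginning with the
first. These edges cover both halves except for the last vertices of the two
long paths, and those are adjacent exactly if $x_{\addr(y)}=1$.
\end{proof}

For $f\colon\{0,1\}^N\to\{0,1\}$ and a set $U$ of variables, we write
$\hat f(U)=\E_\xi[f(\xi)(-1)^{\sum_{i\in U}\xi_i}]$, where $\xi$ is uniform.
Recall that $\sum_U\hat f(U)^2\le1$, and that flipping the $i$th bit of $\xi$
changes $f$ with probability $4\sum_{U\ni i}\hat f(U)^2$.

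\begin{fact}[Linial, Mansour, and Nisan~\cite{LMN}]\label{fact:lmn}
If $f$ is computed by a circuit of depth $d$ and size $T$, then
$\sum_{|U|>t}\hat f(U)^2\le2T\cdot2^{-t^{1/d}/20}$ for every positive
integer~$t$.
\end{fact}

\begin{theorem}\label{thm:lower}
Suppose that a family of $\AC$-circuits, uniform or not, computes a
kernelization for \VC{} or for \MA{}. The circuits may use random bits and may
err with probability $1/3$ on each input. Then there is a constant $\gamma$ such
that, for all sufficiently large $k$, some bipartite instance with parameter $k$
is mapped, for some choice of the random bits, to a kernel with at least
$k^2/\log^\gamma k$ edges.
\end{theorem}

\begin{proof}
Put $K=k$ for matching and $K=k+1$ for vertex cover. By K\H{o}nig's theorem,
deciding an instance $(G,k)$ in which $G$ is bipartite and has $2K$ vertices
amounts to deciding whether $G$ has a perfect matching. Let $r$ be the largest
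number of edges that the circuit outputs on such an instance. We may assume
$r\le k^2$.

Using Fact~\ref{fact:gz}, we extend the circuit so that it writes the edges of
the kernel into an array of $2r$ cells. It also writes the new parameter, capped
at a fixed polynomial in $k$ that exceeds the number of output vertices. The
result is a string of $M=O((r+1)\log k)$ bits that determines the answer to the
kernel. The extended circuit has constant depth and size $k^{O(1)}$.

We feed the graphs $G_{x,y}$ into this circuit. The output bits become functions
$g_1,\dots,g_M$ of $x$, $y$, and the random bits $\rho$. For $z\in\{0,1\}^{2b}$,
let $h_{j,z}(x,y,\rho)$ be $1$ if flipping $x_z$ changes $g_j$, and $0$ otherwise.
By Lemma~\ref{lem:graph}, all $g_j$ and $h_{j,z}$ have circuits of size $k^{O(1)}$
and of a constant depth $d$ that does not depend on $b$, $s$, or $L$.

Now let $\lambda=\lceil\log_2K\rceil$, $s=\lambda^{2d}$, and $L=2s\lambda$. Let
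$m=2^b$ be the largest power of two with $mL+1\le K$. Then $L>bs$ and
$m>(K-1)/(2L)$. By Fact~\ref{fact:lmn}, there is an $\eta=k^{-\omega(1)}$ such
that each function $f$ among the $g_j$ and $h_{j,z}$ satisfies
\begin{equation}\label{eq:tail}
 \sum_{|U|\ge s}\hat f(U)^2\le\eta.
\end{equation}

Let $x$, $y$, and $\rho$ be uniform. If $\addr(y)=z$, flipping $x_z$ changes the
correct answer. With probability at least $1/3$ over $\rho$, the kernelization is
correct on both inputs, and then the two output strings differ. Hence
\begin{equation}\label{eq:sens}
 \sum_{j=1}^M\E[h_{j,z}\mid\addr(y)=z]\ge\frac13.
\end{equation}
For $u\in\{0,1\}^{2b}$, let $U_u$ be the union of the blocks of $y$ that $u$
selects. The event $\addr(y)=z$ has probability $m^{-2}$, and its indicator
equals $m^{-2}\sum_u(-1)^{u\cdot z}(-1)^{u\cdot\addr(y)}$. Therefore
\[
 \E[h_{j,z}\mid\addr(y)=z]=\sum_u(-1)^{u\cdot z}\,\hat h_{j,z}(U_u)
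 \le\E[h_{j,z}]+m^2\sqrt\eta,
\]
where we used \eqref{eq:tail} and $|U_u|\ge s$ for $u\neq0$. For large $k$ we have
$Mm^2\sqrt\eta\le1/6$, so \eqref{eq:sens} gives $\sum_j\E[h_{j,z}]\ge1/6$ for
every $z$.

On the other hand, for each $j$ and large $k$, inequality~\eqref{eq:tail} gives
\[
 \sum_z\E[h_{j,z}]=4\sum_U|\{z\mid x_z\in U\}|\cdot\hat g_j(U)^2
 \le4(s+m^2\eta)\le4(s+1).
\]
Summing the first bound over $z$ and the second over $j$ yields
$m^2/6\le4M(s+1)$. Thus $M=\Omega(k^2/(s^3\lambda^2))$, and hence
$r=\Omega(k^2/\log^{6d+3}k)$.
\end{proof}

Since a graph with $r$ edges has at least $\sqrt r$ vertices, we obtain:

\begin{corollary}
For no $\eps>0$ do $\AC$-circuits compute a kernel for \VC{} or \MA{} with
$O(k^{2-\eps})$ edges or with $O(k^{1-\eps})$ vertices.
\end{corollary}

\section{Conclusion and Outlook}

For vertex cover, deterministic $\AC$-circuits come within a factor of
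$O(k^\eps)$ of the number of vertices that the classical polynomial-time kernels
achieve, and they do so with $O(k^2)$ edges. For matching they reach the same
bounds, and here the restriction to $\AC$ has a provable cost: almost $k^2$
edges are necessary, although polynomial time gives a kernel of constant size.

Our depth grows as $\eps$ tends to zero, and we do not obtain $O(k)$ vertices in
constant depth. Theorem~\ref{thm:lower} does not exclude such a kernel either,
and we leave open whether $\AC$ or $\TC$ can compute one. It would also be
interesting to know whether the depth in Theorem~\ref{thm:crown} can be lowered
from $O(1/\eps^2)$ to $O(1/\eps)$.

\begin{thebibliography}{99}\small
\bibitem{AZM} S.~Agrawal, M.~Zadimoghaddam, and V.~Mirrokni. Proportional
allocation: Simple, distributed, and diverse matching with high entropy. In
\emph{ICML}, 2018.
\bibitem{Andreev} A.~E. Andreev. On a method for obtaining more than quadratic
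effective lower bounds for the complexity of $\pi$-schemes. \emph{Moscow Univ.
Math. Bull.} 42, 1987.
\bibitem{AJJST} S.~Assadi, A.~Jambulapati, Y.~Jin, A.~Sidford, and K.~Tian.
Semi-streaming bipartite matching in fewer passes and optimal space. In
\emph{SODA}, 2022. arXiv:2011.03495.
\bibitem{BT} M.~Bannach and T.~Tantau. Computing kernels in parallel: Lower and
upper bounds. In \emph{IPEC}, 2018. arXiv:1807.03604.
\bibitem{BJK} H.~L. Bodlaender, B.~M.~P. Jansen, and S.~Kratsch. Kernel bounds
for path and cycle problems. \emph{Theoret. Comput. Sci.} 511, 2013.
\bibitem{BG} J.~F. Buss and J.~Goldsmith. Nondeterminism within P. \emph{SIAM J.
Comput.} 22, 1993.
\bibitem{CSV} A.~K. Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth
reducibility. \emph{SIAM J. Comput.} 13, 1984.
\bibitem{CGGRT} A.~Chatterjee, S.~Ghosh, R.~Gurjar, R.~Raj, and T.~Thierauf.
Bipartite matching is in NC. ECCC Report TR26-100, 2026.
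\bibitem{CS} A.~Chattopadhyay and R.~Santhanam. Lower bounds on interactive
compressibility by constant-depth circuits. In \emph{FOCS}, 2012.
\bibitem{CKJ} J.~Chen, I.~A. Kanj, and W.~Jia. Vertex cover: Further observations
and further improvements. \emph{J. Algorithms} 41, 2001.
\bibitem{CFJ} B.~Chor, M.~Fellows, and D.~Juedes. Linear kernels in linear time,
or how to save $k$ colors in $O(n^2)$ steps. In \emph{WG}, 2004.
\bibitem{DvM} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial
sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM} 61,
2014.
\bibitem{DI} B.~Dubrov and Y.~Ishai. On the randomness complexity of efficient
sampling. In \emph{STOC}, 2006.
\bibitem{EST} M.~Elberfeld, C.~Stockhusen, and T.~Tantau. On the space and circuit
complexity of parameterized problems: Classes and completeness.
\emph{Algorithmica} 71, 2015.
\bibitem{GZ} T.~Goldberg and U.~Zwick. Optimal deterministic approximate parallel
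prefix sums and their applications. In \emph{ISTCS}, 1995.
\bibitem{Imm} N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.
\bibitem{Jansen} B.~M.~P. Jansen. On sparsification for computing treewidth.
\emph{Algorithmica} 71, 2015.
\bibitem{KSS} J.~Keppeler, T.~Schwentick, and C.~Spinrath. Work-efficient query
evaluation in constant time with PRAMs. arXiv:2301.08178.
\bibitem{NPcoNP} Kernelization lower bounds under
$\mathrm{NP}\neq\mathrm{coNP}$. Preprint, arXiv:2612.25558, 2026.
\bibitem{LMN} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits,
Fourier transform, and learnability. \emph{J. ACM} 40, 1993.
\bibitem{Luby} M.~Luby. A simple parallel algorithm for the maximal independent
set problem. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{PR} M.~Parnas and D.~Ron. Approximating the minimum vertex cover in
sublinear time and a connection to distributed algorithms. \emph{Theoret.
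Comput. Sci.} 381, 2007.
\bibitem{SX} Z.~Sheng and M.~Xiao. A near-linear element-kernel for $d$-Hitting
Set. arXiv:2609.06512, 2026.
\end{thebibliography}

\end{document}
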